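\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ram}{\texttt{r-AM}}

\title{Sharp global and local rates of relaxed alternating minimization for a sum of pointwise minima of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Relaxed alternating minimization (\ram) was proposed by Van Dessel and Glineur to minimize a sum of pointwise minima of convex functions. They showed that its optimality measure, the \emph{gain}, falls below $\delta$ within $\mathcal{O}(1/\delta)$ iterations. For the same methods, we prove a linear rate and a complexity bound polylogarithmic in $1/\delta$. Our additional hypothesis is a bound $M$ on the differences between components along the iterates, which exists whenever the iterates are bounded. These rates require no smoothness, strong convexity or Kurdyka--\L{}ojasiewicz inequality.

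\smallskip
\noindent\textbf{Local}. The gain of the last iterate converges linearly, with asymptotic ratio at most the relaxation parameter $C$. This ratio is attained. Two of the three published variants of \ram{} reach an exact critical point in finitely many iterations, and the third converges at a doubly exponential rate almost surely. Cluster points remain critical for parameters $C_k\to1$ with $\liminf k(1-C_k)>1$, and the constant $1$ cannot be lowered.

\smallskip
\noindent\textbf{Global}. Let $D$ be the dimension of the set of weights. For $C\in[1/2,1)$ and $\log(M/\delta)\ge24D$, the worst-case number of iterations with gain at least $\delta$ is
\[
\frac{1}{1-C}\,\bigg(\Theta\Big(\frac{\log(M/\delta)}{D}\Big)\bigg)^{D},
\]
with absolute constants in the upper and lower bounds. For $N$ semialgebraic terms of bounded complexity in fixed dimension $d$, this number is $\mathcal{O}\big(N^d\log^{d+1}(M/\delta)/(1-C)\big)$.

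\medskip
\noindent\textbf{Keywords.} clipped convex, alternating minimization, linear convergence, worst-case complexity, nonconvex optimization
\end{abstract}

\section{Introduction}

We study the speed of a family of local methods for the problem
\begin{equation}
F^*=\inf_{x\in\X}\ \Big\{F(x):=\bar h(x)+\frac1N\sum_{s=1}^N\ \min_{l\in[n_s]}h^{(s)}_l(x)\Big\},
\tag{SMC}\label{smc}
\end{equation}
where $[m]=\{1,\dots,m\}$. The set $\X\subseteq\R^d$ is closed and convex, the \emph{main function} $\bar h$ is proper, closed and convex, and the \emph{components} $h^{(s)}_l:\R^d\to\R$ are convex. We suppose that $F^*>-\infty$ and that the relative interiors of $\X$ and $\operatorname{dom}\bar h$ meet.

Let $\Delta^m$ be the standard simplex of $\R^m$ and let $\Q=\Delta^{n_1}\times\dots\times\Delta^{n_N}$. Each choice of \emph{weights} $Q=(q^{(1)},\dots,q^{(N)})\in\Q$ gives a convex majorant of $F$,
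\[
\bar F(x,Q):=\bar h(x)+\frac1N\sum_{s=1}^N\sum_{l=1}^{n_s}q^{(s)}_l\,h^{(s)}_l(x),
\qquad F(x)=\min_{Q\in\Q}\bar F(x,Q).
\]
Alternating minimization (\texttt{AM}) minimizes $\bar F$ in $x$ and in $Q$ in turn. At $(x_k,Q_k)$, its $Q$-update lowers $\bar F$ by the \emph{gain} $G_k:=\bar F(x_k,Q_k)-F(x_k)$. The relaxed methods (\ram) of Van Dessel and Glineur \cite{VG} secure only a fraction $1-C_k$ of the gain, and use the slack to move towards an arbitrary \emph{candidate} weight. In their experiments, this exploration often leads to better objective values. Their main result \cite[Theorem 3.3]{VG} states that, if $\sup_kC_k<1$, then $\bar F(x_k,Q_k)$ is non-increasing, cluster points of $\{x_k\}$ are critical, and
\begin{equation}
\min_{k\le K}G_k\le\frac{\bar F(x_1,Q_1)-F^*}{S_K},\qquad S_K:=\sum_{k=1}^K(1-C_k).
\label{old}
\end{equation}

\paragraph*{Goals} The bound \eqref{old} is sublinear and concerns only the best iterate. We want the true rate of \ram, both in the limit (\emph{local} rate) and from the first iteration on (\emph{global} rate). We leave the method and the problem unchanged, and we allow arbitrary candidates.

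\paragraph*{Difficulty} Plain \texttt{AM} moves between vertices of $\Q$, so it reaches zero gain after finitely many steps. The weights of \ram{} range over a continuum and may never reach a vertex. They may also travel far at a step which barely lowers $\bar F$, whereas the usual proofs of linear convergence bound the length of a step by the decrease it produces. Finally, the convex data of \eqref{smc} can be arbitrarily flat.

\paragraph*{Geometry \& Structure} Define the \emph{excess} $a(x)$ and its pairing with weights by
\[
a^{(s)}_l(x):=h^{(s)}_l(x)-\min_{l'\in[n_s]}h^{(s)}_{l'}(x),
\qquad a\bullet Q:=\frac1N\sum_{s=1}^N\sum_{l=1}^{n_s}a^{(s)}_lq^{(s)}_l .
\]
A component is \emph{active} at $x$ when its excess is zero. We have
\begin{equation}
\bar F(x,Q)=F(x)+a(x)\bullet Q .
\label{split}
\end{equation}
Both $a(x)$ and $Q$ are nonnegative, so there is no cancellation in this pairing. Two excess vectors that agree entrywise up to a factor $\Lambda$ therefore evaluate \emph{every} weight in the same way up to that factor.

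\paragraph*{Motivation} The proof of \eqref{old} is a telescoping sum, which does not use this structure.
\begin{center}
\emph{Does it force (i) a linear rate on every run, and (ii) a uniform bound better than $\mathcal O(1/\delta)$?}
\end{center}
Both answers are positive when the excess is bounded. For (i), we compare the excess of an iterate with a nearby limit of excess vectors. For (ii), we sort the excess vectors into few classes and show that a run cannot spend long in any class.

\subsection{Related work}

The closest work is \cite{VG}, and we know of no rate for general \ram{} that improves on \eqref{old}. The method extends the inexact scheme of Barratt, Angeris and Boyd \cite{BAB} for clipped convex functions. They observe that their scheme is finite, because its weights take finitely many values. The descent condition of \ram{} also appears in the generalized majorization-minimization of Naderi et al.\ \cite{GMM}, whose convergence theorem assumes strongly convex majorants and states no rate.

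One may view \ram{} as a Frank--Wolfe method with unit steps and an inexact linear oracle, applied to the concave function $Q\mapsto\inf_x\bar F(x,Q)$. With an exact oracle, finite termination on polyhedra is classical \cite{Man}, and the $\mathcal O(1/K)$ rate holds on general convex sets \cite{YS}. Kurdyka--\L{}ojasiewicz inequalities have been used to obtain stronger conclusions, in \cite{AK} for strongly convex maximization and in \cite{ABRS,BMMS} for proximal alternating minimization. Another line of work changes the algorithm, notably by randomization, to reach directional stationary points \cite{PRA,FY,LHP}. We keep the notion of criticality used in \cite{VG}.

Several of our tools have precedents. The local estimate is close in spirit to the identification of active constraints \cite{BM}, although it needs no nondegeneracy. Logarithmic grids are standard for approximate Pareto sets \cite{PY}, and similar powers of logarithms arise in cap coverings of polytopes \cite{BL}. Counting cells of an arrangement is the classical way to bound the number of $k$-means configurations \cite{IKI}. Our lower bound adapts the Morton (Z-order) traversal of a grid.

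\subsection{Contributions}

Let $D:=\sum_s(n_s-1)\ge1$ be the dimension of $\Q$, and let $M$ bound the excess along the run.
\begin{itemize}
\item First, we show that the gap between $\bar F(x_k,Q_k)$ and its limit contracts by a factor $(1+o(1))C_k$ at each step (Theorem \ref{local}). The last gain thus converges linearly if $\sup_kC_k<1$, and superlinearly if $C_k\to0$, as in the experiments of \cite{VG}. We also weaken the condition on $C_k$ that gives criticality, with the best possible constant (Proposition \ref{threshold}). Bounded iterates converge as soon as the subproblems have unique solutions.
\item Second, we improve the rate $1/S_K$ in \eqref{old} to
\[
\min_{k\le K}G_k\le 2M\exp\Big(D-\frac{D}{131}\,S_K^{1/D}\Big).
\]
For semialgebraic components in fixed dimension, we also obtain a complexity polynomial in $N$ and $\log(M/\delta)$ (Theorem \ref{global}).
\item Third, we prove finite convergence for the candidates \texttt{MM} and \texttt{BB} of \cite{VG}, and a doubly exponential rate for \texttt{SM} (Theorem \ref{cand}).
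\item Finally, we match the bound in $D$ by a lower bound (Theorem \ref{lower} and Corollary \ref{match}). The same instances show that, without a dependence on $M$, \eqref{old} cannot be improved by more than a constant factor.
\end{itemize}

\subsection{Preliminaries}

Inequalities between vectors are entrywise, $\one$ is the all-ones vector, and $\mathbf e_\iota$ is a coordinate vector. Note that $\one\bullet Q=1$ on $\Q$. Logarithms are natural. We put $\bar n:=\max_sn_s$. We have $F=f_1-f_2$ with the convex functions
\[
f_1=\bar h+\frac1N\sum_s\sum_lh^{(s)}_l,\qquad f_2=\frac1N\sum_s\max_{l'\in[n_s]}\sum_{l\ne l'}h^{(s)}_l .
\]

\begin{definition}[Critical point]
A point $\hat x\in\X$ is \emph{critical} if $0\in\mathcal N_\X(\hat x)+\partial f_1(\hat x)-\partial f_2(\hat x)$, where $\mathcal N_\X$ is the normal cone.
\end{definition}

\begin{proposition}[{\cite[Proposition 2.6]{VG}}]\label{crit}
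Let $\hat Q\in\Q$. If $\hat x$ minimizes $\bar F(\cdot,\hat Q)$ on $\X$ and $a(\hat x)\bullet\hat Q=0$, then $\hat x$ is critical.
\end{proposition}

\begin{definition}[Run]
A \emph{run} with parameters $C_k\in[0,1)$ is a sequence $\{(x_k,Q_k)\}_{k\ge1}$ in $\X\times\Q$ such that, with $a_k:=a(x_k)$,
\begin{equation}
x_k\in\arg\min_{x\in\X}\bar F(x,Q_k),\qquad a_k\bullet Q_{k+1}\le C_k\,(a_k\bullet Q_k).
\label{run}
\end{equation}
\end{definition}

By \eqref{split}, $G_k=a_k\bullet Q_k$. Algorithm 1 of \cite{VG} takes, for each term, a candidate $\hat q^{(s)}\in\Delta^{n_s}$ and a weight $q_*^{(s)}\in\Delta^{n_s}$ supported on the components active at $x_k$. It then sets
\begin{align}
q^{(s)}_{k+1}&=\varepsilon^{(s)}\hat q^{(s)}+(1-\varepsilon^{(s)})\,q_*^{(s)},\label{mix}\\
\varepsilon^{(s)}&=\min\big\{1,\ C_k\langle a_k^{(s)},q_k^{(s)}\rangle/\langle a_k^{(s)},\hat q^{(s)}\rangle\big\},\label{rule}
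\end{align}
with $\varepsilon^{(s)}=1$ if the denominator is zero. This enforces the inequality in \eqref{run} term by term. Every sequence covered by \cite[Theorem 3.3]{VG} is therefore a run.

\begin{assumption}\label{ass}
There is $M>0$ such that $\|a_k\|_\infty\le M$ for all $k$.
\end{assumption}

This assumption is in force throughout Sections \ref{sec2} and \ref{sec3}. It follows from the \emph{big-M} hypothesis \cite[Assumption 2]{VG}, which is made there for the mixed-integer model. By continuity, it also holds whenever $\{x_k\}$ is bounded, for instance if $\X$ is bounded or $F$ is coercive on $\X$.

\section{Local and global estimates for (SMC)}\label{sec2}

Fix a run. Let $\phi(Q):=\inf_{x\in\X}\bar F(x,Q)$, $\phi_k:=\phi(Q_k)$ and $F_k:=F(x_k)$, so that $G_k=\phi_k-F_k$. By \eqref{split},
\begin{equation}
\phi(Q)\le F_k+a_k\bullet Q\qquad\forall Q\in\Q,\ \forall k\ge1.
\label{super}
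\end{equation}
Taking $Q=Q_{k+1}$ gives the descent inequality of \cite{VG},
\begin{equation}
(1-C_k)\,G_k\le\phi_k-\phi_{k+1}.
\label{descent}
\end{equation}
Hence $\phi_k$ decreases to some $\phi_\infty\ge F^*$. With the convention $Q_0:=Q_1$, we define the \emph{gap} and the \emph{residual} as
\[
E_k:=\phi_k-\phi_\infty,\qquad R_k:=\phi_{k-1}-F_k .
\]
The residual is the quantity in the stopping test of \cite[Algorithm 1]{VG}. Monotonicity and \eqref{super} give
\begin{equation}
G_k\le R_k\le a_k\bullet Q_{k-1}\le\|a_k\|_\infty .
\label{resid}
\end{equation}

\subsection{Local estimate}

For $\gamma>0$, let $[a]_\gamma$ be the vector $a$ with all entries smaller than $\gamma$ replaced by zero.

\begin{lemma}[Error bound]\label{eb}
For every $\eta>0$ there are $\gamma>0$ and $k_0$ such that
\[
\phi(Q)-\phi_\infty\le(1+\eta)\,[a_k]_\gamma\bullet Q\qquad\forall Q\in\Q,\ \forall k\ge k_0 .
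\]
\end{lemma}

\begin{proof}
The set $\Omega$ of cluster points of $\{a_k\}$ is nonempty and compact by Assumption \ref{ass}. Use $F_k\le\phi_k$ in \eqref{super} and pass to the limit along a subsequence. This gives
\begin{equation}
\phi(Q)-\phi_\infty\le b\bullet Q\qquad\forall Q\in\Q,\ \forall b\in\Omega .
\label{limsuper}
\end{equation}
Each $b\in\Omega$ belongs to the open set
\[
V_b:=\big\{a\ \big|\ (1+\eta)\,a^{(s)}_l>b^{(s)}_l\text{ whenever }b^{(s)}_l>0\big\}.
\]
Cover $\Omega$ by finitely many of these sets, say $V_{b_1},\dots,V_{b_t}$. Since $\{a_k\}$ is bounded, it lies in their union from some index $k_0$ on. Choose $\gamma>0$ such that every positive entry of $b_1,\dots,b_t$ is at least $(1+\eta)\gamma$. If $a_k\in V_{b_i}$, then $a_k$ exceeds $\gamma$ wherever $b_i$ is positive, and so $b_i\le(1+\eta)[a_k]_\gamma$. The claim follows from \eqref{limsuper} and $Q\ge0$.
\end{proof}

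\subsection{Global estimate}

The index $k_0$ above comes from compactness and is not explicit. To obtain uniform bounds, we apply \eqref{super} to \emph{past} weights.

\begin{lemma}[Looking back]\label{back}
For $1\le i<j$, we have $\ \sum_{k=i+1}^j(1-C_k)R_k\le2\,a_j\bullet Q_i$.
\end{lemma}

\begin{proof}
We have $(1-C_k)R_k\le(\phi_{k-1}-\phi_k)+(1-C_k)G_k$. The first terms sum to $\phi_i-\phi_j$. By \eqref{descent} for $k<j$, the second terms sum to at most $\phi_{i+1}-\phi_j+G_j=\phi_{i+1}-F_j$. Both totals are at most $\phi_i-F_j$, which is at most $a_j\bullet Q_i$ by \eqref{super}.
\end{proof}

For a tolerance $\delta>0$, we write
\[
\K_\delta:=\{k\ge1\mid R_k\ge\delta\},\qquad L:=\log(1+M/\delta).
\]
The next lemma limits the number of iterations in $\K_\delta$ whose excess vectors are roughly proportional. These iterations need not be consecutive.

\begin{lemma}[Time spent in a class]\label{class}
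Let $\K\subseteq\K_\delta$ and $\Lambda\ge1$. Suppose that there are numbers $\mu_k\in[R_k,M+\delta]$, $k\in\K$, such that
\begin{equation}
\frac{a_j}{\mu_j}\le\Lambda\,\frac{a_i+\delta\one}{\mu_i}\qquad\forall i,j\in\K .
\label{similar}
\end{equation}
Then $\sum_{k\in\K}(1-C_k)\le12\,\Lambda\,(2L+1)$.
\end{lemma}

\begin{proof}
It suffices to treat finite $\K$. All indices below are in $\K$. Put $y_k:=R_k/\mu_k$, and note that $y_k\in[e^{-L},1]$ and $\mu_k\in[\delta,\delta e^L]$. Pairing \eqref{similar} with $Q_i$ and using $G_i+\delta\le2R_i$ gives $a_j\bullet Q_i\le2\Lambda\mu_jy_i$. By Lemma \ref{back},
\begin{equation}
\sum_{k\in\K,\ i<k\le j}(1-C_k)\,\mu_ky_k\le4\Lambda\,\mu_jy_i\qquad\text{for }i<j.
\label{window}
\end{equation}
Define
\[
Y_k:=\min_{i\le k}y_i,\qquad U_k:=\min_{j\ge k}\mu_j,\qquad P_k:=\log\frac{U_k}{\delta\,Y_k}\in[0,2L].
\]
Fix $i<j$. Choose $i'\le i$ with $y_{i'}=Y_i$ and $j'\ge j$ with $\mu_{j'}=U_j$. Apply \eqref{window} to $(i',j')$ and keep only the terms with $i<k\le j$. These terms satisfy $\mu_k\ge U_i$ and $y_k\ge Y_j$, so
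\begin{equation}
\sum_{k\in\K,\ i<k\le j}(1-C_k)\le4\Lambda\,\frac{U_jY_i}{U_iY_j}=4\Lambda\,e^{P_j-P_i}.
\label{potential}
\end{equation}
Split $\K$ into at most $2L+1$ groups according to $\lfloor P_k\rfloor$. In each group, the first element contributes at most $1$ to the sum in the statement. The other elements contribute at most $4e\Lambda$ in total, by \eqref{potential} applied to the first and last elements. Finally, $1+4e\Lambda\le12\Lambda$.
\end{proof}

\section{Convergence of Relaxed Alternating Minimization (r-AM)}\label{sec3}

\subsection{Local rate}

\begin{theorem}[\ram{} -- local rate]\label{local}
Every run that satisfies Assumption \ref{ass} has the following properties.
\begin{itemize}
\item[(i).] For every $\eta>0$ and all large enough $k$,
\begin{equation}
E_{k+1}\le\frac{(1+\eta)\,C_k}{1+\eta\,C_k}\,E_k,\qquad
\max\{G_k,\,|F_k-\phi_\infty|\}\le\frac{E_k}{1-C_k}.
\label{rate}
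\end{equation}
In particular, if $C:=\limsup_kC_k<1$, then $\limsup_kG_k^{1/k}\le C$.
\item[(ii).] If $\liminf_kk(1-C_k)>1$, then $G_k\to0$, and every cluster point $\hat x$ of $\{x_k\}$ is critical with $F(\hat x)=\phi_\infty$.
\item[(iii).] Under the condition of (ii), suppose that $\{x_k\}$ is bounded and that each $\bar F(\cdot,Q)$ has at most one minimizer on $\X$. Then $\{x_k\}$ converges.
\end{itemize}
\end{theorem}

\begin{proof}
(i). Lemma \ref{eb} with $Q=Q_{k+1}$, together with \eqref{run}, gives $E_{k+1}\le(1+\eta)C_kG_k$ for $k\ge k_0$. Multiplying by $1-C_k$ and using \eqref{descent}, we obtain
\[
(1-C_k)E_{k+1}\le(1+\eta)\,C_k\,(E_k-E_{k+1}),
\]
which is the first inequality in \eqref{rate}. By \eqref{descent} again, $G_k\le E_k/(1-C_k)$. Moreover, $|F_k-\phi_\infty|=|E_k-G_k|\le\max\{E_k,G_k\}$. This proves the second inequality. The last claim follows because $\eta$ is arbitrary.

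(ii). Choose $\alpha>1$ and $\eta>0$ such that $1-C_k\ge(1+\eta)\alpha/k$ for large $k$. The contraction factor in \eqref{rate} equals $1-(1-C_k)/(1+\eta C_k)$, so it is eventually at most $1-\alpha/k$. Thus $E_k=\mathcal O(k^{-\alpha})$ and $G_k=\mathcal O(k^{1-\alpha})$, which tends to zero.

We next record a closedness property. Suppose that, along a subsequence, $z_k\in\X$, $(z_k,Q_k)\to(\hat z,\hat Q)$ and $\limsup\bar F(z_k,Q_k)\le\phi_\infty$. Lower semicontinuity gives $\bar F(\hat z,\hat Q)\le\phi_\infty$. For every $x\in\X$ we also have $\bar F(x,\hat Q)=\lim\bar F(x,Q_k)\ge\phi_\infty$. Therefore
\begin{equation}
\hat z\in\arg\min_{x\in\X}\bar F(x,\hat Q)\qquad\text{and}\qquad\bar F(\hat z,\hat Q)=\phi_\infty .
\label{closed}
\end{equation}
Now let $\hat x$ be a cluster point. Since $\Q$ is compact, $(x_k,Q_k)\to(\hat x,\hat Q)$ along some subsequence. Then \eqref{closed} holds with $\hat z=\hat x$, and $a(\hat x)\bullet\hat Q=\lim G_k=0$. Hence $F(\hat x)=\phi_\infty$, and $\hat x$ is critical by Proposition \ref{crit}.

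(iii). Take $(\hat x,\hat Q)$ as above, and let $\hat x'$ be a cluster point with the same active components as $\hat x$. The weights $\hat Q$ are supported on these components, so $\bar F(\hat x',\hat Q)=F(\hat x')=\phi_\infty$. Uniqueness gives $\hat x'=\hat x$. There are thus only finitely many cluster points.

Since $\bar F(x_{k-1},Q_k)\le\phi_{k-1}$, property \eqref{closed} applies to $z_k=x_{k-1}$ as well as to $z_k=x_k$. Along any convergent subsequence of $(x_{k-1},x_k,Q_k)$, the first two limits are then equal by uniqueness. It follows that $\|x_k-x_{k-1}\|\to0$. A bounded sequence with this property has a connected set of cluster points, so this finite set is a single point.
\end{proof}

\begin{remark}
The ratio in (i) is attained. Take $N=1$, $\X=\{0\}$, $\bar h=0$ and the constant components $0$ and $1$, with weight $C^k$ on the second. This is a run with $C_k=C$ and $E_k=G_k=C^k$.
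\end{remark}

\subsection{Global rate}

We say that the components have \emph{format} $(p,r)$ if each set $\{x\mid h^{(s)}_l(x)-h^{(s)}_{l'}(x)\ge t\}$, $t\in\R$, is a Boolean combination of at most $p$ polynomial inequalities of degree at most $r\ge1$. The format is $(1,1)$ for piecewise-linear regression and $(16,1)$ for planar $\ell_1$ facility location, which are the two benchmarks of \cite{VG}. It is $(1,2)$ for $k$-means.

We use the following form of Warren's theorem \cite{War}, due to Goldberg and Jerrum \cite{GJ}. If $m\ge d$, then $m$ real polynomials of degree at most $r$ in $d$ variables realize at most $(8erm/d)^d$ sign vectors in $\{-1,0,1\}^m$.

\begin{theorem}[\ram{} -- global rate]\label{global}
Consider a run that satisfies Assumption \ref{ass}. Let $\delta>0$ and $L=\log(1+M/\delta)$.
\begin{itemize}
\item[(i).] We have
\begin{equation}
\sum_{k\,:\,R_k\ge\delta}(1-C_k)\le24D^2\Big(2e\Big(1+\frac LD\Big)\Big)^D\le\Big(131\Big(1+\frac LD\Big)\Big)^D .
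\label{count}
\end{equation}
Consequently, for every $K\ge1$,
\begin{equation}
\min_{k\le K}G_k\le\min_{k\le K}R_k\le2M\exp\Big(D-\frac D{131}\,S_K^{1/D}\Big).
\label{new}
\end{equation}
\item[(ii).] If the components have format $(p,r)$, then, with no further condition on $\bar h$ or $\X$,
\[
\sum_{k\,:\,R_k\ge\delta}(1-C_k)\le33\,(2L+1)\Big(8er\Big(1+\frac{pL}{d}\sum_{s=1}^Nn_s^2\Big)\Big)^d .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i). For $k\in\K_\delta$, select in each term one component that is active at $x_k$. Call the other $D$ pairs $(s,l)$ \emph{free}. Put $\mu_k:=\|a_k\|_\infty+\delta$, which lies in $[R_k,M+\delta]$ by \eqref{resid}. Give each free pair the \emph{level}
\[
\bigg\lfloor\frac1D\log\frac{\mu_k}{a^{(s)}_l(x_k)+\delta}\bigg\rfloor\in\{0,1,\dots,\lfloor L/D\rfloor\}.
\]
The largest entry of $a_k$ is positive, so it belongs to a free pair, and that pair has level zero. Define the \emph{class} of $k$ as the selection together with the $D$ levels. There are $\prod_sn_s\le2^D$ selections, hence at most $2^DD(1+L/D)^{D-1}$ classes.

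Within a class, \eqref{similar} holds with $\Lambda=e^D$. On free pairs this follows from the equality of levels, and on selected pairs the left-hand side is zero. Lemma \ref{class} gives
\[
\sum_{k\in\K_\delta}(1-C_k)\le12\,e^D(2L+1)\cdot2^DD\,(1+L/D)^{D-1}.
\]
Now \eqref{count} follows from $2L+1\le2D(1+L/D)$, $24D^2\le24^D$ and $48e\le131$.

For \eqref{new}, take $\delta=\min_{k\le K}R_k$, which we may suppose positive. Then \eqref{count} gives $L\ge DS_K^{1/D}/131-D$. Since $\delta\le M$ by \eqref{resid}, we also have $\delta\le2Me^{-L}$.

(ii). Now define the class of $k\in\K_\delta$ as the array of all the integers $\lfloor\log(1+a^{(s)}_l(x_k)/\delta)\rfloor$. Within a class, \eqref{similar} holds with $\mu_k=M+\delta$ and $\Lambda=e$. Since $a^{(s)}_l=\max_{l'}(h^{(s)}_l-h^{(s)}_{l'})$, the class is determined by which of the inequalities
\[
h^{(s)}_l(x_k)-h^{(s)}_{l'}(x_k)\ge\delta(e^t-1),\qquad s\in[N],\quad l,l'\in[n_s],\quad t=1,\dots,\lfloor L\rfloor,
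\]
are true. It is therefore determined by the signs at $x_k$ of a fixed list of $m=d+p\lfloor L\rfloor\sum_sn_s^2$ polynomials, padded if necessary. So there are at most $(8erm/d)^d$ classes. We conclude by Lemma \ref{class} and $12e\le33$.
\end{proof}

\paragraph*{Stopping criterion} Algorithm 1 of \cite{VG} exits at the first $k\ge2$ with $R_k<\delta$. If $C_k\le\bar C<1$, this happens within
\[
2+\frac{\big(131(1+L/D)\big)^D}{1-\bar C}
\]
iterations. For fixed $d$, $p$, $r$ and $\bar n$, it also happens within $\mathcal O\big(N^d(1+L)^{d+1}/(1-\bar C)\big)$ iterations. The bound \eqref{old} remains valid, and is the better one at low accuracy. When $\phi_1-F^*$ is of order $M$, the bound \eqref{count} takes over once $L$ exceeds a constant multiple of $D$.

\subsection{Candidates}

Lemma \ref{eb} shows that only the weights of components with excess at least $\gamma$ contribute to the next gap. The three candidates of \cite[Table 1]{VG} make those weights very small. With $\mathbf h^{(s)}:=(h^{(s)}_l)_{l\in[n_s]}$, they are
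\begin{align*}
(\texttt{MM})\quad&\hat q^{(s)}=\operatorname{proj}_{\Delta^{n_s}}\Big(\kappa_k\big(\one-a_k^{(s)}/\|a_k^{(s)}\|_\infty\big)\Big),\\
(\texttt{BB})\quad&\hat q^{(s)}=\operatorname{proj}_{\Delta^{n_s}}\big(q_k^{(s)}+\kappa\,(2\mathbf e_{l^*}-\one)\big),\\
(\texttt{SM})\quad&\hat q^{(s)}=\operatorname{softmin}\Big(\kappa_k\big(\mathbf h^{(s)}(x_k)+\xi_k^{(s)}\big)/Z_k^{(s)}\Big).
\end{align*}
In (\texttt{MM}), the candidate is arbitrary if $a_k^{(s)}=0$. In (\texttt{BB}), $l^*$ is the first active index of the term. In (\texttt{SM}), $\operatorname{softmin}(w)_l=e^{-w_l}/\sum_{l'}e^{-w_{l'}}$ and $Z_k^{(s)}=\max\{10^{-4},|\langle\one,\mathbf h^{(s)}(x_k)\rangle|\}$. The entries of the vectors $\xi_k^{(s)}$ are independent and uniform on $[-5\cdot10^{-7},5\cdot10^{-7}]$.

\begin{theorem}[\ram{} -- published candidates]\label{cand}
Let each $x_k$ minimize $\bar F(\cdot,Q_k)$ on $\X$, let the weights follow \eqref{mix}, and let Assumption \ref{ass} hold.
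\begin{itemize}
\item[(i).] For \textup{(\texttt{MM})} with $\kappa_k\to\infty$ and rule \eqref{rule} with any $C_k\in[0,1)$, we have $G_k=0$ for all large $k$. In particular, these $x_k$ are critical.
\item[(ii).] The same conclusion holds for \textup{(\texttt{BB})} with $\kappa\in(0,1]$ and arbitrary $\varepsilon^{(s)}\in[0,1]$. This includes the choice $\varepsilon^{(s)}=1$ used in the experiments of \cite{VG}.
\item[(iii).] Consider \textup{(\texttt{SM})} with $\kappa_k=(3/2)^{k^{3/4}}$ and rule \eqref{rule} with $\sup_kC_k<1$. Almost surely, if $\{x_k\}$ is bounded, there is $c>0$ such that $G_k\le\exp\big(-c\,(3/2)^{k^{3/4}}\big)$ for all large $k$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\section{Worst-case instances}

\subsection{Number of iterations}

In view of Theorem \ref{local}, one might hope for a uniform bound proportional to $L$. We show that the power $L^D$ is needed, even for polyhedral data.

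\begin{theorem}[Lower bound]\label{lower}
Let $n_1,\dots,n_N\ge2$, $C\in(0,1)$ and $D_C:=D+\log(1/C)$. Let $M,\delta>0$ satisfy $\log(M/\delta)\ge12D_C$. There is an instance of \eqref{smc} in dimension $d=D$, with linear components, polyhedral $\bar h$ and a polytope $\X$ on which $\|a(x)\|_\infty\le M$, that has the following property. Some run with $C_k=C$ has $G_1,\dots,G_K\ge\delta$, where
\[
(1-C)\,K\ge\max\bigg\{\frac12\Big(\frac{\log(M/\delta)}{24\,D_C}\Big)^D,\ \frac{\phi_1-F^*}{6D\delta}\bigg\}.
\]
The first $K$ subproblems have unique solutions. If $N=1$, the run follows \eqref{mix}--\eqref{rule} for suitable candidates.
\end{theorem}

We prescribe the excess vectors and the weights through their logarithms. Put $c:=2D_C$, so that $e^c\ge7D/C$.

\begin{definition}[Ladder]
A \emph{ladder} of length $T$ and size $W\in\R^D$ is a sequence of pairs $(u_j,v_j)\in\R^D\times\R^D$, $j\in[T]$, such that
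\begin{itemize}
\item[(a)] $0\le u_j\le W-c\one$ and $c\one\le v_j\le W$;
\item[(b)] $\max_\iota(u_j-v_j)_\iota=0$;
\item[(c)] $u_j+c\one\le v_{j+1}$ for $j<T$;
\item[(d)] $\max_\iota(u_j-v_i)_\iota\ge c+\log(j-i)$ for $i<j$.
\end{itemize}
\end{definition}

Condition (b) will fix the size of the gain, and (c) will make each step admissible. Condition (d) will prevent the $x$-update from skipping ahead.

\begin{lemma}[Long ladders]\label{ladder}
For every integer $m\ge0$, there is a ladder of length $T\ge2^{mD}$ and size $W\le12D_C2^m\one$.
\end{lemma}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take the largest $m$ with $12D_C2^m\le\log(M/\delta)$. Lemma \ref{ladder} gives a ladder with
\[
W\le\log(M/\delta)\,\one,\qquad T\ge\big(\log(M/\delta)/(24D_C)\big)^D.
\]

\emph{The instance.} Index the coordinates of $\R^D$ by the pairs $(s,l)$ with $l\ge2$. Let $z_j:=2N\delta\exp(u_j)$, entrywise, and $\X:=\operatorname{conv}\{z_1,\dots,z_T\}$. Set $h^{(s)}_1:=0$, $h^{(s)}_l(x):=x_{(s,l)}$ for $l\ge2$, and
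\[
\bar h(x):=\min\Big\{-3D\delta\sum_jj\lambda_j\ \Big|\ \lambda\in\Delta^T,\ \sum_j\lambda_jz_j=x\Big\}.
\]
The function $\bar h$ is convex and polyhedral, with domain $\X$. On $\X$ the first component of each term is active. Hence $F=\bar h$ there, $F^*=-3D\delta T$, and the nonzero entries of $a(x)$ are the coordinates of $x$. By (a) and $N\le D$, these are at most $2Ne^{-c}M\le M$.

\emph{The weights.} For $i\in[T]$ and $\theta\in[1/2,1]$, let $Q(i,\theta)$ put the weights $\theta\exp(-v_i)$ on the pairs with $l\ge2$, and the remaining mass of each term on $l=1$. This is possible because $De^{-c}\le1$. Then
\[
a(z_j)\bullet Q(i,\theta)=\theta\,w_{j,i},\qquad w_{j,i}:=2\delta\sum_\iota e^{(u_j-v_i)_\iota}.
\]
Conditions (b), (c) and (d) give, respectively,
\begin{equation}
2\delta\le w_{i,i}\le2D\delta,\qquad w_{i,i+1}\le C\delta,\qquad w_{j,i}\ge14D\delta\,(j-i)\ \text{ for }j>i.
\label{w}
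\end{equation}

\emph{The $x$-updates.} Up to an additive constant, minimizing $\bar F(\cdot,Q(i,\theta))$ amounts to minimizing
\[
\sum_j\lambda_j\big(3D\delta\,(i-j)+\theta\,w_{j,i}\big)\qquad\text{over }\lambda\in\Delta^T.
\]
By \eqref{w}, the coefficient of $\lambda_j$ is at most $2D\delta$ for $j=i$, at least $3D\delta$ for $j<i$, and at least $4D\delta$ for $j>i$. So $z_i$ is the unique minimizer, and the gain is $\theta w_{i,i}\ge\delta$.

\emph{The $Q$-updates.} Let $B\ge1$ be the least integer with $C^B<1/2$. For $i=1,\dots,T$ in turn, use the weights
\[
Q(i,1),\ Q(i,C),\ \dots,\ Q(i,C^{B-1}).
\]
While $i$ stays fixed, the inequality in \eqref{run} is an equality. When $i$ increases, it holds because $w_{i,i+1}\le C\delta$ and the current gain is at least $\delta$. After these $K:=TB$ iterations, continue with \texttt{AM} steps.

Since $B(1-C)\ge1-C^B>1/2$, we have $(1-C)K\ge T/2$. Also $\phi_1=-3D\delta+w_{1,1}\le0$, so $\phi_1-F^*\le3D\delta T$. This proves both lower bounds. If $N=1$, choose $Q_{k+1}$ itself as the candidate. Then \eqref{run} shows that \eqref{rule} returns $\varepsilon^{(1)}=1$.
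\end{proof}

\begin{corollary}[Worst-case complexity]\label{match}
Fix $n_1,\dots,n_N\ge2$ and $C\in[1/2,1)$, and let $\ell:=\log(M/\delta)\ge24D$. Let $K^*$ be the largest number of iterations with $G_k\ge\delta$, over all instances with these $n_s$ and all runs with $C_k=C$ that satisfy Assumption \ref{ass} with this $M$. Then
\[
\frac1{1-C}\Big(\frac{\ell}{96D}\Big)^D\le K^*\le\frac1{1-C}\Big(\frac{142\,\ell}{D}\Big)^D .
\]
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem \ref{lower} with $D_C\le2D$. For the upper bound, apply \eqref{count} with $G_k\le R_k$ and $D+L\le D+1+\ell\le13\ell/12$.
\end{proof}

\begin{remark}[Role of $M$]
Take $D=1$ and let $M$ grow in Theorem \ref{lower}. This gives arbitrarily large $K$ and runs with $\min_{k\le K}G_k\ge(\phi_1-F^*)/(6S_K)$. Among bounds that do not involve $M$, \eqref{old} is thus optimal up to a factor $6$. The number of iterations depends on $M$ only through $\log M$, so a crude value of $M$ suffices.
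\end{remark}

\subsection{Relaxation schedule}

The bound \eqref{old} tends to zero whenever $\sum_k(1-C_k)=\infty$. This condition does not make all cluster points critical, and the constant $1$ in Theorem \ref{local}(ii) cannot be lowered.

\begin{proposition}\label{threshold}
There is an instance with $N=1$, affine data and compact $\X\subset\R^2$ such that, for every $\alpha\in(0,1)$, some run with $C_k=1-\alpha/k$ visits a noncritical point infinitely often.
\end{proposition}

\begin{proof}
Write $x=(x',x'')$. Let $\X$ be the triangle with vertices $A=(1,0)$, $B=(0,1)$ and $(0,3)$. Take the components $0$, $x'$, $x''$ and $\bar h(x)=(x'-x''-1)/8$. Every vector of $\partial f_1(B)-\partial f_2(B)$ has second coordinate $-1/8$, and every vector of $\mathcal N_\X(B)$ has a nonpositive second coordinate. So $B$ is not critical.

For $Q=(1-y-z,y,z)$, the values of $\bar F(\cdot,Q)$ at the three vertices are $y$, $z-1/4$ and $3z-1/2$. We keep $0<y\le1/8$ and $1/4<z\le1/2$. The unique minimizer is then $A$ if $y<z-1/4$, and $B$ if $y>z-1/4$. The inequality in \eqref{run} reads $y_{k+1}\le C_ky_k$ at $A$, and $z_{k+1}\le C_kz_k$ at $B$.

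Start from $(y_1,z_1)=(1/8,1/2)$, so that $x_1=A$. At $A$, multiply $y$ by $C_k$ and leave $z$ unchanged, which keeps the iterate at $A$. If this continued forever, $y_k$ would be asymptotic to a positive multiple of $k^{-\alpha}$. Some such step therefore leads to an index $k$ with $C_k\ge3/4$ and $1-C_k<y_k/2$. In that step, where $z$ is unconstrained, set $z_k=1/4+y_k/2$ instead. Then $x_k=B$. Next, set $y_{k+1}=y_k/4$ and
\[
z_{k+1}=C_kz_k=\frac14-\frac{1-C_k}4+\frac{C_ky_k}2>\frac14+\frac{y_k}4 .
\]
Then $x_{k+1}=A$, and the construction can be repeated indefinitely.
\end{proof}

\section{Conclusion}

When the excess is bounded, \ram{} converges linearly with the ratio given by its relaxation parameter, whatever the candidates. Its worst-case complexity is polylogarithmic in $1/\delta$ with exponent exactly $D$, and the published candidates converge faster still in the limit. All these guarantees concern the gain and criticality, and they do not imply local optimality.

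Three questions remain open. In fixed dimension $d$, our bounds place the exponent of $\log(M/\delta)$ between $d$ and $d+1$. For $N>1$, the lower bound uses the descent condition \eqref{run}, so the termwise rule \eqref{rule} could have a smaller exponent for some $(n_1,\dots,n_N)$. Finally, we have not settled the boundary schedule $C_k=1-1/k$.

\begin{thebibliography}{99}
\small
\bibitem{AK} F.~S. Aktas and C.~Kroer. Strongly convex maximization via the Frank--Wolfe algorithm with the Kurdyka--\L{}ojasiewicz inequality. arXiv:2505.00221, 2025.
\bibitem{ABRS} H.~Attouch, J.~Bolte, P.~Redont, and A.~Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--\L{}ojasiewicz inequality. \emph{Math. Oper. Res.}, 35:438--457, 2010.
\bibitem{BL} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35:274--291, 1988.
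\bibitem{BAB} S.~Barratt, G.~Angeris, and S.~Boyd. Minimizing a sum of clipped convex functions. \emph{Optim. Lett.}, 14:2443--2459, 2020.
\bibitem{BMMS} G.~C. Bento, B.~S. Mordukhovich, T.~S. Mota, and A.~Soubeyran. Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization. arXiv:2601.22850, 2026.
\bibitem{BM} J.~V. Burke and J.~J. Mor\'e. On the identification of active constraints. \emph{SIAM J. Numer. Anal.}, 25:1197--1211, 1988.
\bibitem{FY} Z.~Feng and Y.~Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.
\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.
\bibitem{IKI} M.~Inaba, N.~Katoh, and H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In \emph{Proc. 10th Symposium on Computational Geometry}, 332--339, 1994.
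\bibitem{LHP} H.~A. Le~Thi, V.~N. Huynh, and T.~Pham~Dinh. Finding directional stationary points of DC programs. arXiv:2605.15838, 2026.
\bibitem{Man} O.~L. Mangasarian. Machine learning via polyhedral concave minimization. In \emph{Applied Mathematics and Parallel Computing: Festschrift for Klaus Ritter}, 175--188, 1996.
\bibitem{GMM} S.~Naderi, K.~He, R.~Aghajani, S.~Sclaroff, and P.~Felzenszwalb. Generalized majorization-minimization. In \emph{Proc. 36th ICML}, PMLR 97, 2019. arXiv:1506.07613.
\bibitem{PRA} J.-S. Pang, M.~Razaviyayn, and A.~Alvarado. Computing B-stationary points of nonsmooth DC programs. \emph{Math. Oper. Res.}, 42:95--118, 2017.
\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{Proc. 41st FOCS}, 86--92, 2000.
\bibitem{VG} G.~Van~Dessel and F.~Glineur. Global and local approaches for the minimization of a sum of pointwise minima of convex functions. arXiv:2501.19372, 2025.
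\bibitem{War} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
\bibitem{YS} A.~Yurtsever and S.~Sra. CCCP is Frank--Wolfe in disguise. In \emph{Advances in Neural Information Processing Systems} 35, 2022.
\end{thebibliography}

\appendix

\section{Published candidates}\label{appA}

\begin{proof}[Proof of Theorem \ref{cand}]
By \eqref{mix}, the new weight of an inactive component is at most its candidate weight. For any run, Lemma \ref{eb} with $\eta=1$ gives $\gamma>0$ such that
\begin{equation}
E_{k+1}\le2\,[a_k]_\gamma\bullet Q_{k+1}\qquad\text{for all large }k .
\label{tail}
\end{equation}
This remains true if $\gamma$ is decreased, so we take $\gamma$ rational. If the right-hand side vanishes for one such $k$, then all later gaps vanish. All later gains then vanish by \eqref{descent}, and Proposition \ref{crit} applies. We also recall that the projection of a vector $w$ onto the simplex has entries $\max\{w_l-\tau,0\}$ for some $\tau\in\R$.

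(i). Consider a term with $a^{(s)}_k\ne0$. An active index has candidate weight $\max\{\kappa_k-\tau,0\}\le1$, so $\kappa_k-\tau\le1$. An index with excess at least $\gamma$ then has candidate weight at most $\max\{1-\kappa_k\gamma/M,0\}$. This is zero once $\kappa_k\ge M/\gamma$, and so is the right-hand side of \eqref{tail}.

(ii). Adding a multiple of $\one$ does not change the projection. Hence $\hat q^{(s)}$ is the positive part of $q_k^{(s)}+2\kappa\mathbf e_{l^*}-\tau\one$ for some $\tau$. Summing the entries gives $1\ge1+2\kappa-n_s\tau$, so $\tau\ge\tau_0:=2\kappa/\bar n\in(0,1]$. For each index $l$ that is inactive at $x_k$, we deduce
\begin{equation}
(q^{(s)}_{k+1})_l\le\max\{(q^{(s)}_k)_l-\tau_0,\,0\}\le(1-\tau_0)\,(q^{(s)}_k)_l .
\label{bb}
\end{equation}
The sequence is therefore a run with $C_k=1-\tau_0$, and $G_k\to0$ by \eqref{descent}. An index with excess at least $\gamma$ has $(q_k^{(s)})_l\le NG_k/\gamma$, which is at most $\tau_0$ for large $k$. Its next weight is zero by \eqref{bb}, so the right-hand side of \eqref{tail} vanishes.

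(iii). For a fixed rational $\gamma'>0$, call iteration $j$ \emph{$\gamma'$-quiet} if all entries of all the $\xi_j^{(s)}$ are at most $\gamma'/4$ in absolute value. These events are independent and have a common probability $\pi>0$. The probability that $[k-k^{1/4},k)$ contains no such iteration is $(1-\pi)^{\lfloor k^{1/4}\rfloor}$, which is summable in $k$. By the Borel--Cantelli lemma, almost surely the following holds for every rational $\gamma'>0$: for all large $k$, this interval contains a $\gamma'$-quiet iteration. In particular it holds for $\gamma'=\gamma$, although $\gamma$ depends on the run.

Let $j$ be a $\gamma$-quiet iteration in this interval. Then $k^{3/4}-j^{3/4}\le(k-j)k^{-1/4}\le1$, so $\kappa_j\ge2\kappa_k/3$. Since the iterates are bounded, all the $Z^{(s)}_j$ are at most some $Z<\infty$. Comparing with an active index, we see that an index with excess at least $\gamma$ at $x_j$ has candidate weight at most $\exp(-\kappa_j\gamma/(2Z))$. By \eqref{tail},
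\[
E_k\le E_{j+1}\le2M\bar n\exp\big(-\kappa_k\gamma/(3Z)\big)\qquad\text{for all large }k.
\]
Since $G_k\le E_k/(1-C_k)$, the claim follows with any $c<\gamma/(3Z)$.
\end{proof}

\section{Long ladders}\label{appB}

\begin{proof}[Proof of Lemma \ref{ladder}]
We first describe a doubling operation. Take a ladder of length $T$ and size $W$, a coordinate $\iota$, and a number $g\ge c+\log(2T)$. Concatenate three parts:
\begin{enumerate}
\item the given ladder;
\item the single pair $u=(W_\iota+g)\,\mathbf e_\iota$, $\ v=W+g\,\mathbf e_\iota$;
\item the given ladder with all $u_j$ and $v_j$ translated by $(W_\iota+2g)\,\mathbf e_\iota$.
\end{enumerate}
We claim that this is a ladder of length $2T+1$, whose size is $W$ with $W_\iota$ replaced by $2W_\iota+2g$.

Conditions (a) and (b) follow directly from the definitions. Conditions (c) and (d) are invariant under translation, so they hold inside the first and third parts. At the two junctions, (c) follows from
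\[
u_T+c\one\le W\le v\qquad\text{and}\qquad u+c\one\le(W_\iota+2g)\,\mathbf e_\iota+v_1 .
\]
For (d) across parts, consider the coordinate $\iota$. It is at most $W_\iota$ for all vectors of the first part, equal to $W_\iota+g$ in the second, and at least $W_\iota+2g$ in the third. If the positions $i<j$ lie in different parts, then
\[
(u_j-v_i)_\iota\ge g\ge c+\log(2T)\ge c+\log(j-i).
\]
This proves the claim.

Start from the ladder $u_1=v_1=c\one$, which has length $1$ and size $2c\one=4D_C\one$. In each round $\rho=1,\dots,m$, double once along each of the $D$ coordinates, with $g=(2+\rho)D_C$. Before the $t$-th doubling, the length is $T=2^t-1$, and $2T=2^{t+1}-2\le e^t$. In round $\rho$ we have $t\le\rho D$, so $c+\log(2T)\le2D_C+\rho D\le g$, as required.

The final length is $2^{mD+1}-1\ge2^{mD}$. Every coordinate of the final size equals
\[
2^mD_C\Big(4+\sum_{\rho=1}^m2^{1-\rho}(2+\rho)\Big)\le12\,D_C\,2^m .\qedhere
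\]
\end{proof}

\end{document}
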